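\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\gather}{\textsf{Gather}}
\newcommand{\EE}{\mathbf{E}}

\title{A Short Proof for Approximate Maximum Matching under\\ Batches of Edge Insertions in the Vertex Partition Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the $n$ vertices of a graph be partitioned among $k$ players, any two of whom can exchange $O(\beta\log n)$ bits per round, and let an adaptive adversary insert edges in batches of at most $\ell$. Robinson and Zhu showed that the players can maintain a maximal matching without 3-augmenting paths, and hence a $\frac23$-approximate maximum matching, in $O(\lceil \ell\log n/\sqrt{\beta k}\rceil)$ rounds per batch with high probability. We give a short, self-contained proof of their theorem. For the same insertion-only problem, we obtain the following:
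\begin{itemize}
\item A deterministic algorithm, made of two greedy scans, has a worst case update time of $O(\lceil \ell/\sqrt{\beta k}\rceil)$ rounds.
\item A Las Vegas variant has an update time of $O(\lceil \ell/(\beta k)\rceil\log n)$ rounds, in expectation and with high probability.
\end{itemize}
Both algorithms are memoryless: between updates, a player stores only its own input and output.
\end{abstract}

\section{Introduction}

Graph processing systems such as Pregel~\cite{pregel} spread a large graph over many machines by giving each machine some of the vertices together with their incident edges. When the graph grows, the machines should repair their solution at a cost that depends on the size of the change and not on the size of the graph. Robinson and Zhu~\cite{rz} studied this task for approximate maximum matching, and their main technical result is an algorithm for batches of edge insertions. This paper gives a simpler algorithm and proof for that result.

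\subsection{The $k$-Clique Message Passing Model}

We use the model of~\cite{lrz,rz}. There are $k\le n$ players $P_1,\dots,P_k$, and every two of them share a link. Time proceeds in synchronous rounds. In one round, a link carries $O(\beta)$ \emph{words} of $O(\log n)$ bits in each direction, where $\beta\ge1$. Local computation is free. Each vertex has an ID of one word and is \emph{hosted} by one player, who knows its incident edges. The adversary chooses the hosts. The model requires this choice to be roughly balanced, but our proofs work for every partition.

\subsection{Dynamic Updates}

The graph initially has no edges. In an update, the adversary inspects the states of all players and then inserts a \emph{batch} of at most $\ell$ edges. Each new edge is reported to the hosts of its endpoints. The \emph{update time} is the number of rounds until the players again hold a valid matching, where the host of a vertex must output its mate, if it has one. An algorithm is \emph{memoryless} if the players keep nothing between updates except their input and output. In particular, the host of $v$ does not know which neighbors of $v$ at other players are matched.

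\medskip\noindent\textbf{Approximate Maximum Matching.}
A vertex is \emph{free} if it is not matched. A \emph{3-augmenting path} is a path $(x,u,v,y)$ on four distinct vertices such that $x$ and $y$ are free and the \emph{middle edge} $\set{u,v}$ is matched. To \emph{augment} along it is to replace $\set{u,v}$ by $\set{x,u}$ and $\set{v,y}$. This never makes a matched vertex free. The approximation ratio comes from the following classical fact.

\begin{lemma}[\cite{hk}]\label{lem:hk}
If $M$ is a maximal matching without 3-augmenting paths and $M^*$ is a maximum matching, then $|M|\ge\frac23|M^*|$.
\end{lemma}
\begin{proof}
A component of $M\triangle M^*$ with more edges of $M^*$ than of $M$ is an augmenting path with $j+1$ and $j$ such edges, respectively. The assumptions give $j\ge2$, so $j\ge\frac23(j+1)$.
\end{proof}

\subsection{Contributions and Technical Challenges}

Robinson and Zhu~\cite[Result~2]{rz} maintain a matching as in Lemma~\ref{lem:hk} with an update time of $O(\lceil \ell\log n/\sqrt{\beta k}\rceil)$ rounds, with high probability. We prove their upper bound without the randomness and without the logarithm.

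\begin{result}[see Theorem~\ref{thm:det}]
Under batches of at most $\ell$ edge insertions, a deterministic memoryless algorithm maintains a maximal matching without 3-augmenting paths in $O(\lceil \ell/\sqrt{\beta k}\rceil)$ rounds per batch.
\end{result}

The difficulty is that a few new edges can create many 3-augmenting paths, which compete for the same free vertices and are too numerous to collect. The algorithm of~\cite{rz} separates these paths according to how many new edges they use, and it treats certain triangles on their own. It then computes a virtual matching in an auxiliary bipartite graph by calling the randomized dynamic algorithm of~\cite{lrz}. The analysis has three phases and a dozen lemmas.

From~\cite{rz} we keep the invariant, the division into mini-batches of about $\sqrt{\beta k}$ edges, and the principle that matched vertices stay matched. Two observations replace the rest. First, once the new edges have been added greedily, every 3-augmenting path has its middle edge in a small set $C$, and this remains true after further augmentations. Second, augmenting through the edges of $C$ uses up at most $2|C|$ free vertices, so it is enough to know $2|C|$ free neighbors of each endpoint. Every player can then run the same sequential greedy algorithm. The whole proof consists of one routing lemma and these two observations, and it invokes no other algorithm.

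The first observation also leads to a faster algorithm for large batches, which is not needed for Result~1.

\begin{result}[see Theorem~\ref{thm:rand}]
Under batches of at most $\ell$ edge insertions, a memoryless Las Vegas algorithm maintains a maximal matching without 3-augmenting paths in $O(\lceil \ell/(\beta k)\rceil\log n)$ rounds per batch, in expectation and with high probability.
\end{result}

Robinson and Zhu prove that maintaining such a matching takes $\Omega(\ell/(\beta k\log n))$ rounds, by a construction that applies for $\ell\le n/(5k)$. Thus Result~2 is optimal up to a factor of $O(\log^2 n)$ when $\beta k\le\ell\le n/(5k)$. We do not reprove this lower bound, and we do not consider edge deletions.

A remark on memory is in order. Li, Robinson, and Zhu~\cite{lrz} note that any graph problem has update time $O(\lceil\ell/(\beta k)\rceil)$ if every player keeps a copy of the entire graph. Since the graph starts empty and the model does not bound memory, such copies would meet the letter of the upper bound in~\cite{rz}, although they defeat the purpose of partitioning the graph. Our algorithms are memoryless and so make no use of this shortcut.

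\subsection{Additional Related Work}

The closest work besides~\cite{rz} is~\cite{lrz}, which treats batch-dynamic maximal matching in the same model. Matchings without 3-augmenting paths were maintained under single updates by Neiman and Solomon~\cite{ns} in the centralized setting, and by Italiano et al.~\cite{ilmp} in the MPC model. Nowicki and Onak~\cite{no} handle batches for maximal matching in the MPC model by exploiting that the part to be repaired has a small vertex cover.

The ideas that we combine are known. Augmenting along a maximal set of disjoint shortest paths is a phase of the Hopcroft--Karp algorithm~\cite{hk}; see~\cite{up} for a recent use with paths of length three. Keeping only a bounded number of neighbors per vertex is a folklore kernel for matching~\cite{chitnis}, in the spirit of the Buss kernel~\cite{bg}. It also underlies the core subgraphs of Gupta and Peng~\cite{gp}, and the exchange of the two ends of an augmenting path appears, for example, in~\cite{bkz}. Our routing lemma extends the \textsf{Spreading} algorithm of~\cite{lrz} to labeled tokens. The analysis of Result~2 adapts to paths the argument that a random proposer either succeeds or loses many of its options, which is used for bipartite matching in~\cite{pim,dno}.

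\section{Preliminaries}

All communication in the deterministic algorithm goes through one procedure. A \emph{token} is a message of $O(1)$ words, and there are at most polynomially many tokens.

\begin{lemma}[Procedure $\gather$]\label{lem:gather}
Suppose that all players know an integer $t\ge1$ and a list of $N$ labels, and that each player holds some tokens, each bearing one of these labels. In $O(\lceil Nt/(\beta k)\rceil)$ rounds, all players can deterministically learn the same $t$ tokens of each label, or all tokens of that label if there are fewer than $t$.
\end{lemma}
\begin{proof}
Number the labels $1,\dots,N$, and read player indices modulo $k$. For each label $i$, every player tells $P_i$ how many tokens of label $i$ it holds. Then $P_i$ answers each player with the total held by the players before it. This lets the holders give the tokens of label $i$ the ranks $1,2,3,\dots$. A token of label $i$ and rank $r\le t$ is sent to $P_{(i-1)t+r}$, who forwards it to everyone.

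The numbers $(i-1)t+r$ are distinct and lie in $\set{1,\dots,Nt}$. So each player counts for at most $\lceil N/k\rceil$ labels and forwards at most $\lceil Nt/k\rceil$ tokens. Hence each of the four steps puts $O(\lceil Nt/k\rceil)$ words on each link.
\end{proof}

\section{Incremental $\frac23$-Approximate Maximum Matching under Batches of Insertions}\label{sec:det}

\begin{theorem}\label{thm:det}
There is a deterministic memoryless algorithm that, under batches of at most $\ell$ edge insertions by an adaptive adversary, maintains a maximal matching without 3-augmenting paths, and hence a $\frac23$-approximate maximum matching. Its worst case update time is $O(\lceil\ell/\sqrt{\beta k}\rceil)$ rounds.
\end{theorem}

\subsection{Description and Analysis of the Algorithm}

Let $b=\lfloor\sqrt{\beta k}\rfloor$. The hosts mark the edges of the batch as \emph{pending}, and they ignore an edge for as long as it is pending. Each pending edge is a token, held by the host of its endpoint with the smaller ID. A call to $\gather$ with one label and $t=b$ gives all players a \emph{mini-batch} $B$ of $b$ pending edges, or all remaining ones. These edges stop being pending and are processed in the two phases below. This repeats until the call returns no edge.

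Fix a mini-batch $B$. We call its edges \emph{new}, and the edges present before it \emph{old}. Let $M_0$ be the current matching. We assume that, in the graph of old edges, $M_0$ is maximal and has no 3-augmenting path. Every player carries out both scans below, ordering edges and breaking ties by IDs, and applies the changes to the vertices that it hosts.

\subsection*{Phase 1}

The players learn the mate, if any, of each endpoint of a new edge. This is a call to $\gather$ with these endpoints as labels and $t=1$. They then scan $B$ and add an edge to the matching whenever both of its endpoints are still free.

Let $M_1$ be the resulting matching, let $F$ be its set of free vertices, and let
\[
C=\set{\,e\in M_1 : e \text{ contains an endpoint of a new edge}\,}.
\]
Every player knows $C$, and $|C|\le2|B|$.

\begin{lemma}\label{lem:middle}
Let $M$ be obtained from $M_1$ by any sequence of augmentations along 3-augmenting paths. Then $M$ is maximal, and every 3-augmenting path of $M$ has its middle edge in $C$.
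\end{lemma}
\begin{proof}
The set $F$ is independent: an old edge has an endpoint matched in $M_0$, and a new edge has a matched endpoint after its turn in the scan. All free vertices of $M$ lie in $F$, so $M$ is maximal.

Let $(x,u,v,y)$ be a 3-augmenting path of $M$. Since $x,y\in F$, we have $u,v\notin F$. Every edge added by an augmentation has an endpoint in $F$, so $\set{u,v}\in M_1$. If $\set{u,v}\notin C$, then no new edge touches $u$ or $v$. In that case all three edges of the path are old, $\set{u,v}\in M_0$, and $x,y$ are free in $M_0$. This contradicts the assumption on $M_0$.
\end{proof}

\subsection*{Phase 2}

For each endpoint $v$ of an edge in $C$, the players learn a list $L(v)$ of $2|C|$ neighbors of $v$ in $F$, or of all such neighbors if there are fewer. This is a call to $\gather$ with $N=t=2|C|$, in which the host of each $x\in F$ holds a token $x$ of label $v$ for each such endpoint $v$ adjacent to $x$.

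They then scan $C$. At the turn of $\set{u,v}$, if there are distinct vertices $x\in L(u)$ and $y\in L(v)$ that are both still free, they augment along $(x,u,v,y)$. This needs no communication, because a listed vertex is still free exactly if no earlier turn has used it.

\begin{lemma}\label{lem:correct}
After Phase~2, the matching is maximal and has no 3-augmenting path.
\end{lemma}
\begin{proof}
Maximality follows from Lemma~\ref{lem:middle}. Suppose that a 3-augmenting path $(x,u,v,y)$ remains. By the same lemma, $\set{u,v}\in C$. This edge has no endpoint in $F$, so it could not have been removed and added again. Thus no augmentation took place at its turn.

At that turn, $x$ and $y$ were free, and at most $2|C|-2$ vertices of $F$ had been used. If $x\notin L(u)$, then $L(u)$ has $2|C|$ elements, and at least two of them were still free. Replace $x$ by one of these that differs from $y$. Then treat $y$ and $L(v)$ in the same way. Now $x\in L(u)$ and $y\in L(v)$ are distinct and were both free at the turn of $\set{u,v}$. So the scan would have augmented, a contradiction.
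\end{proof}

We can now complete the proof of Theorem~\ref{thm:det}. The empty matching is valid for the initial graph, so Lemma~\ref{lem:correct} gives correctness by induction over the mini-batches, and Lemma~\ref{lem:hk} gives the approximation ratio. A mini-batch makes three calls to $\gather$, each with $Nt\le(4b)^2\le16\beta k$, and therefore takes $O(1)$ rounds. There are at most $\lceil\ell/b\rceil=O(\lceil\ell/\sqrt{\beta k}\rceil)$ mini-batches. Only the input and the output are carried over to the next update.\qed

\section{A Faster Randomized Algorithm for Large Batches}\label{sec:rand}

The square root in Theorem~\ref{thm:det} comes from gathering $2|C|$ lists of length $2|C|$. It disappears if the players repeatedly draw one random neighbor in place of each list.

\begin{theorem}\label{thm:rand}
There is a memoryless Las Vegas algorithm that, under batches of at most $\ell$ edge insertions by an adaptive adversary, maintains a maximal matching without 3-augmenting paths. Its update time is $O(\lceil\ell/(\beta k)\rceil\log n)$ rounds, both in expectation and with probability at least $1-n^{-c}$ for any fixed $c>0$.
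\end{theorem}

\subsection{Description and Analysis of the Algorithm}

Let $B$ be the entire batch. The players learn $|B|$ by exchanging counts in one round. They then gather $B$ and run Phase~1, which takes $O(\lceil\ell/(\beta k)\rceil)$ rounds. Call an edge of $C$ \emph{open} if it is currently the middle edge of a 3-augmenting path. In place of Phase~2, the players repeat the following iteration.
\begin{enumerate}
\item They determine the open edges, and stop if there are none. A matched edge is open unless one endpoint has no free neighbor or both have the same single free neighbor. So it suffices to gather currently free neighbors with $t=2$.
\item For each endpoint $v$ of an open edge, they learn an independent, uniformly random free neighbor $s(v)$. To do so, they run $\gather$ with $t=1$ and one change. The player who counts the tokens of label $v$ draws a uniformly random rank and includes it in its answers, and the token of that rank is sent in place of the token of rank $1$.
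\item They scan the edges $\set{u,v}$ found in Step~1, and augment along $(s(u),u,v,s(v))$ if $s(u)$ and $s(v)$ are distinct and still free.
\end{enumerate}
An iteration takes $O(\lceil\ell/(\beta k)\rceil)$ rounds, since there are at most $2|C|\le4\ell$ labels. Lemma~\ref{lem:middle} does not depend on the size of $B$, so the output is correct whenever the algorithm stops.

\begin{lemma}\label{lem:halve}
Fix the state at the start of an iteration and an edge $e\in C$. Let $X$ and $X'$ be the numbers of 3-augmenting paths with middle edge $e$ before and after the iteration. Then $\EE[X']\le X/2$.
\end{lemma}
\begin{proof}
No vertex becomes free and no edge of $C$ re-enters the matching, so $e$ gains no new paths. We may therefore assume that $X\ge1$. Let $e=\set{u,v}$, and let $A_u$ and $A_v$ be the sets of free neighbors of $u$ and $v$ at the start of the iteration. Then
\[
X=|A_u||A_v|-|A_u\cap A_v|\ge\tfrac12|A_u||A_v|.
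\]
Indeed, if one of the sets has at least two elements, then $|A_u\cap A_v|\le\min(|A_u|,|A_v|)\le\frac12|A_u||A_v|$, and otherwise $|A_u||A_v|=1\le X$.

Condition on the samples of the edges scanned before $e$. They determine the fraction $p$ of the $X$ paths whose ends are both still free at the turn of $e$. The edges of $C$ are vertex-disjoint, so $(s(u),s(v))$ is still uniform on $A_u\times A_v$. Hence an augmentation takes place at this turn with probability $pX/(|A_u||A_v|)\ge p/2$. If it does, then $X'=0$, and otherwise $X'\le pX$. The conditional expectation of $X'$ is thus at most $(1-p/2)\,pX\le X/2$.
\end{proof}

To complete the proof of Theorem~\ref{thm:rand}, note that there are at most $n^3$ paths to begin with, as a 3-augmenting path is determined by its matched edge and its two ends. By Lemma~\ref{lem:halve} and Markov's inequality, an open edge remains after $j$ iterations with probability at most $n^3 2^{-j}$. So there are $O(\log n)$ iterations in expectation, and at most $\lceil(c+3)\log_2 n\rceil+1$ with probability at least $1-n^{-c}$. The coins are tossed after the batch is fixed, so these bounds hold against an adaptive adversary.\qed

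\end{document}
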